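\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\rep}[2]{#1^{\times #2}}

\title{A Short Proof of the Plain-Model Impossibility for\\ Rational Harm-Proof Transaction Fee Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transaction fee mechanism (TFM) sells the $k$ slots of a block. Zhang, Park and Wu~\cite{ZPW26} introduced \emph{coalition rational-harm proofness} (CRHP), under which a miner--user coalition cannot hurt an outsider unless it loses utility itself. They proved two impossibilities in the plain model, where one miner builds the block. Both concern possibly randomized TFMs with finite $k$ that are individually rational, budget feasible, weakly symmetric, and incentive compatible for users and for the miner:
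\begin{itemize}[leftmargin=6mm]
\item Under CRHP against the miner and one user, the miner earns nothing, and nothing is confirmed when more than $k$ bids arrive.
\item Under the weak form of this property, which restricts only strictly profitable deviations, the miner still earns nothing.
\end{itemize}
We give an elementary proof of both theorems, about two pages long, under the same hypotheses. The original proof uses Myerson's payment formula, two inductions over product sets of bids, and a hypergraph theorem of Erd\H{o}s. Ours makes one extremal choice instead: among all bids whose arrival increases the revenue, it takes one with the most bids above it.
\end{abstract}

\section{Introduction}

A block holds at most $k$ transactions, and a \emph{transaction fee mechanism} (TFM) is the auction that allocates and prices these slots. The miner who runs the auction has interests of its own and can make side deals with users. One therefore asks for \emph{user incentive compatibility} (UIC), \emph{miner incentive compatibility} (MIC), and some resistance to miner--user collusion~\cite{Rou21,CS23}. Forbidding all profitable collusion asks too much: for finite $k$, a UIC mechanism that does so never confirms a transaction~\cite{CS23}.

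Zhang, Park and Wu~\cite{ZPW26} proposed to limit the harm that a coalition causes. Their property $1$-CRHP says that any deviation by the miner and one user that hurts another user must also hurt the coalition. \emph{Weak} $1$-CRHP says only that such a deviation must not strictly benefit the coalition. Their main impossibility, which they call a tetrilemma, is that neither property can be combined with UIC, MIC and positive miner revenue when a single miner builds a block of finite size.

Their proof takes about fourteen pages. It constructs a bid vector in which $k+1$ users have positive utility, adding these users one at a time. Each new bid may disturb the earlier ones, so the construction carries a whole product set of bid vectors. For weak $1$-CRHP, it also prunes this set at every step with a theorem of Erd\H{o}s~\cite{Erd64}. This raises the question
\begin{center}
\emph{Can the impossibility be proved by following a single user with positive utility?}
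\end{center}
We show that it can.

\subsection{Our Results}

\paragraph{Model at a Glance.}
We work in the \emph{plain model} of~\cite{ZPW26}, recalled in Section~\ref{sec:model}. The miner chooses a block of at most $k$ bids, and the blockchain determines confirmations, payments and revenue from that block. Mechanisms and strategies may be randomized. As in~\cite{ZPW26}, every TFM is assumed to be 1.)~\emph{individually rational}: no bid is charged more than its amount; 2.)~\emph{budget feasible}: the revenue is covered by the payments; and 3.)~\emph{weakly symmetric}: identities matter only for breaking ties.

\paragraph{Impossibilities in the Plain Model.}
The following statements are Theorem~1.2, Theorem~1.3 and Corollary~1.4 of~\cite{ZPW26}. Our contribution is the proof.

\begin{theorem}[Impossibility under CRHP]\label{thm:strong}
Suppose a TFM with finite block size $k$ satisfies UIC, MIC and $1$-CRHP in the plain model. Then its miner revenue is zero on every bid vector, and it confirms nothing on any vector of more than $k$ bids.
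\end{theorem}

\begin{theorem}[Impossibility under weak CRHP]\label{thm:weak}
Suppose a TFM with finite block size satisfies UIC, MIC and weak $1$-CRHP in the plain model. Then its miner revenue is zero on every bid vector.
\end{theorem}

\begin{corollary}\label{cor:trivial}
If a TFM as in Theorem~\ref{thm:weak} is also rational-harm proof against the miner alone (MRHP), then it never confirms a bid.
\end{corollary}

We do not revisit the other results of~\cite{ZPW26}, such as the mechanisms attaining any three of the four properties, or the results in the MPC-assisted model of~\cite{SCW23}.

\paragraph{Organization.}
Section~\ref{sec:overview} explains the idea, Section~\ref{sec:model} fixes the model, and Section~\ref{sec:proof} contains the whole proof. The proof uses no outside result.

\subsection{Comparison with the Original Proof}

\noindent\textbf{What is removed.}
The only earlier proof we know is in Sections~4.2 and~4.3 of~\cite{ZPW26}. It runs a separate induction for each theorem, with three and five invariants respectively. We replace the induction for Theorem~\ref{thm:weak} by an extremal choice, and then deduce Theorem~\ref{thm:strong} in a few lines. We need no product sets and hence no theorem of Erd\H{o}s. We also need neither Myerson's lemma~\cite{Mye81} nor the monotonicity of the ratio of payment to confirmation probability.

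\smallskip\noindent\textbf{What is kept.}
Our Lemmas~\ref{lem:max}--\ref{lem:winner} are elementary consequences of UIC and MIC, close to Lemmas~4.5, 4.7 and~4.8 of~\cite{ZPW26}. We use their \emph{censor-then-replace} attack, and their idea of placing new bids between a winner's price and its bid. Our Lemma~\ref{lem:censor} is a variant of their $k$-winners lemma (Lemma~4.11 there), and exploits the miner's control of the inclusion randomness in the same way. All of these are proved below. The new steps are the bound in Lemma~\ref{lem:depth} and the extremal argument that it makes possible.

\subsection{Additional Related Work}

\noindent\textbf{Side-contract proofness.}
Chung and Shi~\cite[Corollary~4.9]{CS23} already use a crowd of equal bids, too large for the block, one member of which takes over a confirmed bid. Our order of argument is also theirs: first show that the revenue vanishes, and then rule out confirmations. Their zero-revenue theorem assumes that no collusion with one user is profitable, so it does not apply under CRHP.

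\smallskip\noindent\textbf{Other notions of collusion resistance.}
Chung, Roughgarden and Shi~\cite{CRS24} and Gafni and Yaish~\cite{GY24} prove impossibilities for collusion between the miner and all users. The deterministic warm-up in~\cite[Theorem~4.3]{CRS24} also starts from an extremal bid vector, namely one with the most confirmed bids. The quantity we maximize is defined through expected revenue alone, so randomized mechanisms need no separate treatment.

\section{Technical Overview}\label{sec:overview}

Call a user a \emph{winner} if its expected utility under honest play is positive.

\smallskip\noindent\textit{Toy Example:}
Take a second-price auction with reserve $r>0$, in which the miner receives $r$ whenever a bid is confirmed and the rest is burned. Let one user have value $y$ and let $k$ users have value $t$, where $r<t<y$. The first user wins at price $t$. The miner can instead ask a user of value $t$ to bid $y$, and drop everyone else. The revenue is still $r$, the accomplice gains $t-r$, and the winner is hurt. This violates weak $1$-CRHP, for three reasons:
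\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item without the bids $t$, bidding $y$ is profitable for a user of value $t$;
\item with the bids $t$, the user bidding $y$ is still a winner;
\item next to the bid $y$, the bids $t$ add no revenue.
\end{enumerate}

\noindent\textbf{General Mechanisms.}
Suppose that adding a bid $z$ to a vector $\va$ increases the revenue. By MIC, a bid of amount $z$ is then confirmed with positive probability. By UIC, a slightly higher bid $y$ in its place is a winner. This gives (a) for any $t\in(z,y)$ close enough to $y$.

To obtain (b) and (c), choose $\va$ and $z$ so that the number of bids above $z$ is as large as possible. A bid $t$ has one more bid above it, namely $y$, so it adds no revenue. This is (c). For the same reason, $z$ adds nothing once $k+1$ bids $t$ have joined $\va$. Those bids must therefore supply the extra revenue themselves, so one of them is confirmed with positive probability. Raising that one to $y$ gives (b).

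It remains to see that the largest number exists. If $2k$ bids lie above $z$, then $k$ of them are not needed for the revenue, and their owners can already serve as the accomplices.

\section{Model and Preliminaries}\label{sec:model}

The definitions in this section are those of~\cite[Section~3]{ZPW26}.

\subsection{Notation}

A bid vector is a finite, possibly empty, list of bids with nonnegative real amounts. We write $|\vb|$ for its length, $(\va,\vb)$ for concatenation, and $\rep{z}{n}$ for $n$ bids of amount $z$. We write $\va\subseteq\vb$ if $\va$ arises from $\vb$ by deleting bids. The vector $(\vb_{-i},y)$ is $\vb$ with the amount of user $i$ changed to $y$.

\subsection{Transaction Fee Mechanism}

Fix a finite block size $k\ge1$. A TFM consists of four rules, each possibly randomized. The \emph{inclusion rule} selects from the submitted vector $\vb$ a block $B\subseteq\vb$ with $|B|\le k$. The \emph{confirmation}, \emph{payment} and \emph{revenue} rules see only the block and are always executed correctly. A confirmed bid pays between zero and its amount, and every other bid pays zero. The revenue lies between zero and the total payment.

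Let $R(B)$ be the expected revenue of the block $B$. For the honest execution on $\vb$, let $\mu(\vb)$ be the expected revenue, and let $x_i(\vb)$ and $p_i(\vb)$ be the confirmation probability and expected payment of user $i$. The empty block, and hence the empty vector, has revenue zero. User $i$ is a \emph{winner in $\vb$} if $b_i\,x_i(\vb)-p_i(\vb)>0$.

\paragraph{Weak Symmetry.}
Record the outcome of an honest execution as the revenue together with the multiset of triples (amount, confirmed or not, payment). Weak symmetry requires that the distribution of this record depend only on the multiset of submitted amounts. Ties may still be broken by identity. We use it only to know that the following do not depend on who submitted which bid: the revenue $\mu(\vb)$; whether \emph{some} bid of a given amount has positive confirmation probability; and the confirmation probability and expected payment of a bid whose amount occurs only once.

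\subsection{Game Induced by the TFM}

Each user has a true value, and an honest user submits one bid equal to it. An honest miner follows the inclusion rule. Strategic players see the honest bids before they act, and may use mixed strategies. A strategic user may change or withhold its bid and add fake bids. A strategic miner may add fake bids and publish any block of at most $k$ bids. A coalition has the powers of all its members. We say that a strategy \emph{censors} user $i$ if its block never contains the bid of $i$.

\subsection{Utility and Incentive Compatibility}

A user receives its true value if its real bid is confirmed, and the miner receives the revenue. A player's utility is what it receives minus what its bids pay, and a coalition's utility is the sum over its members. All utilities are in expectation.

\begin{definition}[Incentive compatibility]
A TFM is \emph{UIC} if, whatever the true values, no single user can increase its utility by deviating while everyone else is honest. It is \emph{MIC} if the same holds for the miner.
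\end{definition}

\begin{definition}[Rational-harm proofness]
Call a deviation \emph{harmful} if some user who is not among the deviators gets lower utility than under honest play. A TFM is
\begin{itemize}[itemsep=0pt]
\item \emph{$1$-CRHP} if every harmful deviation by the miner and one user lowers their joint utility;
\item \emph{weak $1$-CRHP} if no harmful deviation by the miner and one user raises their joint utility;
\item \emph{MRHP} if every harmful deviation by the miner alone lowers its utility.
\end{itemize}
Each condition is required for all true values, with all other players honest.
\end{definition}

Clearly $1$-CRHP implies weak $1$-CRHP.

\section{Impossibilities in the Plain Model}\label{sec:proof}

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:max}
If a TFM satisfies MIC, then $\mu(\vb)=\max\{R(B): B\subseteq\vb,\ |B|\le k\}$ for every $\vb$. Hence $\va\subseteq\vb$ implies $\mu(\va)\le\mu(\vb)$, and every $\vb$ has a subvector of at most $k$ bids with the same revenue.
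\end{lemma}

\begin{proof}
The miner can publish any such $B$, so $R(B)\le\mu(\vb)$ by MIC. Since $\mu(\vb)$ is an average of these finitely many numbers, it equals the largest. For the last claim, take a maximizing $B$.
\end{proof}

\begin{lemma}\label{lem:raise}
If a TFM satisfies UIC, $x_i(\vb)>0$ and $y>b_i$, then $i$ is a winner in $(\vb_{-i},y)$.
\end{lemma}

\begin{proof}
With true value $y$, user $i$ gets at least $(y-b_i)\,x_i(\vb)>0$ by bidding $b_i$. By UIC, bidding $y$ is no worse.
\end{proof}

\begin{lemma}\label{lem:winner}
Suppose a TFM satisfies UIC and MIC, and $\mu(\va,\rep{z}{n})>\mu(\va)$ for some $n\ge1$. Then:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item some bid of amount $z$ has positive confirmation probability in $(\va,\rep{z}{n})$;
\item if $y>z$ does not occur in $\va$, then the user bidding $y$ is a winner in $(\va,\rep{z}{(n-1)},y)$.
\end{enumerate}
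\end{lemma}

\begin{proof}
If (i) fails, a miner facing $\va$ can add $n$ fake bids of amount $z$ and follow the inclusion rule. It pays nothing and earns more than $\mu(\va)$, contrary to MIC. (For empty $\va$, part (i) is immediate from budget feasibility.) For (ii), raise the bid found in (i) to $y$ and apply Lemma~\ref{lem:raise}. The amount $y$ occurs only once in the resulting vector, so it does not matter who bids it.
\end{proof}

The next lemma is the only place where we use the definition of CRHP.

\begin{lemma}[Censorship lemma]\label{lem:censor}
Suppose a TFM satisfies MIC and weak $1$-CRHP. Let $\vb$ be the vector of true values, let $i$ be a winner in $\vb$, and let $J$ be a set of $k$ other users. Then there is $j\in J$ such that every strategy of the miner and $j$ that censors $i$ has joint utility at most $\mu(\vb)$. Under $1$-CRHP, the inequality is strict.
\end{lemma}

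\begin{proof}
Since $i$ is a winner, the inclusion rule outputs with some probability $q>0$ a block $B$ that gives $i$ utility $u>0$. This block contains the bid of $i$ and at most $k-1$ others, so it omits some $j\in J$. The block $B$ is thus worth exactly $R(B)$ to the miner and $j$, and $R(B)\le\mu(\vb)$ by Lemma~\ref{lem:max}.

Let $\sigma$ be a strategy of this coalition that censors $i$ and has joint utility $V$. Consider the following mixed strategy. Having seen the other bids, the coalition privately runs the inclusion rule on $\vb$. If the result is $B$, it plays $\sigma$. Otherwise $j$ bids truthfully and the miner publishes the result. Compared with honest play, user $i$ loses $qu>0$, and the coalition's utility changes by
\[
q\,\bigl(V-R(B)\bigr)\ \ge\ q\,\bigl(V-\mu(\vb)\bigr).
\]
Weak $1$-CRHP therefore gives $V\le\mu(\vb)$, and $1$-CRHP gives $V<\mu(\vb)$.
\end{proof}

\subsection{Impossibility under Weak CRHP}

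Let $\va$ be a bid vector and $z\ge0$. Call the pair $(\va,z)$ \emph{lucrative} if $\mu(\va,z)>\mu(\va)$. Its \emph{depth} is the number of bids of $\va$ that are strictly greater than $z$.

\begin{lemma}[Bounded depth]\label{lem:depth}
If a TFM satisfies UIC, MIC and weak $1$-CRHP, then every lucrative pair has depth less than $2k$.
\end{lemma}

We derive the theorem from this lemma, and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Suppose some vector has positive revenue. Adding its bids one at a time to the empty vector, we meet a lucrative pair. By Lemma~\ref{lem:depth}, there is a lucrative pair $(\va,z)$ of maximum depth, say $h$. By maximality and Lemma~\ref{lem:max},
\begin{equation}\label{eq:deep}
\mu(\vc,w)=\mu(\vc)\qquad\text{whenever more than $h$ bids of $\vc$ exceed $w$.}
\end{equation}

Choose $y>z$ so that $\va$ has no bid in $(z,y]$. Let $x$ and $p$ be the confirmation probability and expected payment of the bid $y$ in $(\va,y)$. Lemma~\ref{lem:winner}(ii) with $n=1$ gives $yx-p>0$, so we can fix $t\in(z,y)$ with
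\[
tx-p>0.
\]
Let the true values be $\vb=(\va,\rep{t}{k},y)$. Let $i$ be the user of value $y$, and let $J$ be the set of the $k$ users of value $t$.

\smallskip\noindent\emph{User $i$ is a winner in $\vb$.}
More than $h$ bids of $(\va,\rep{t}{(k+1)})$ exceed $z$. By \eqref{eq:deep} and Lemma~\ref{lem:max},
\[
\mu(\va,\rep{t}{(k+1)})=\mu(\va,\rep{t}{(k+1)},z)\ge\mu(\va,z)>\mu(\va).
\]
Now apply Lemma~\ref{lem:winner}(ii) with amount $t$ and $n=k+1$.

\smallskip\noindent\emph{The bids of $J$ add no revenue.}
Exactly $h+1$ bids of $(\va,y)$ exceed $t$. Applying \eqref{eq:deep} once for each copy of $t$ gives $\mu(\vb)=\mu(\va,y)$.

\smallskip
Now take any $j\in J$. Let $j$ bid $y$, and let the miner run the inclusion rule on $\va$ and this bid alone. This strategy censors $i$. The amount $y$ occurs only once in $(\va,y)$, so by weak symmetry the joint utility is
\[
\mu(\va,y)+tx-p>\mu(\vb).
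\]
This holds for every $j\in J$, contradicting Lemma~\ref{lem:censor}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Suppose $(\va,z)$ is lucrative and has depth at least $2k$. Choose $y>z$ so that $\va$ has no bid in $(z,y]$, and let the true values be $\vb=(\va,y)$. By Lemma~\ref{lem:winner}(ii), the user $i$ of value $y$ is a winner in $\vb$.

Put $w=z$ if $\mu(\va,z)>\mu(\vb)$, and $w=y$ otherwise. In both cases $\mu(\va,w)\ge\mu(\va,z)>\mu(\va)$. By Lemma~\ref{lem:max}, some subvector of $(\va,w)$ with at most $k$ bids has revenue $\mu(\va,w)$, and it cannot lie inside $\va$. So there is $\vs\subseteq\va$ with $|\vs|<k$ and
\begin{equation}\label{eq:core}
\mu(\vs,w)=\mu(\va,w)>\mu(\va)\ge\mu(\vs).
\end{equation}
At least $2k$ bids of $\va$ exceed $y$. We can therefore choose a set $J$ of $k$ users whose values exceed $y$ and whose bids are not among those selected for $\vs$.

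Take any $j\in J$. Let $j$ bid $w$, and let the miner run the inclusion rule on $\vs$ and this bid alone. This strategy censors $i$.
\begin{itemize}
\item If $w=z$, the revenue is $\mu(\va,z)>\mu(\vb)$. The utility of $j$ is nonnegative however ties are broken, because $j$ bids below its value.
\item If $w=y$, the revenue is $\mu(\vb)$. The bid of $j$ is the only one of amount $y$ in $(\vs,y)$, so it has positive confirmation probability by \eqref{eq:core} and Lemma~\ref{lem:winner}(i). Since the value of $j$ exceeds $y$, its utility is positive.
\end{itemize}
Either way the joint utility exceeds $\mu(\vb)$. This holds for every $j\in J$, contradicting Lemma~\ref{lem:censor}.
\end{proof}

\subsection{Impossibility under CRHP}

Once the revenue is zero, the empty block costs the miner nothing. Both remaining statements follow from this.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
The revenue is always zero by Theorem~\ref{thm:weak}. Suppose some user $i$ has positive confirmation probability in a vector of more than $k$ bids. By Lemma~\ref{lem:raise}, user $i$ is a winner in some vector $\vb$ of the same length. Let $J$ be any $k$ other users. For every $j\in J$, publishing the empty block censors $i$ and gives the miner and $j$ joint utility $0=\mu(\vb)$. This contradicts the strict inequality in Lemma~\ref{lem:censor}.
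\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trivial}]
If some bid has positive confirmation probability in some vector, Lemma~\ref{lem:raise} gives a vector with a winner. Publishing the empty block harms this winner. By Theorem~\ref{thm:weak} it does not lower the miner's utility, contradicting MRHP.
\end{proof}

\end{document}
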